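# Reversible Gaussian Transforms and the Direction of Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian transform regression writes the probit of a conditional distribution function as a finite sum of products of functions of the outcome and of the regressor. We find all bivariate distributions for which such a model is correct in both directions, leaving the functions and their number unrestricted. Up to separate changes of scale there are exactly two families: the distributions with normal conditionals, and a two-parameter family with sinh-normal conditionals. In particular, a model whose coefficient matrix has rank three or more can never be reversed. We extend the classification to any number of outcomes. With a logistic transform and piecewise analytic functions, only Frank's copula is reversible.

**Keywords:** Conditional distributions, Gaussian transforms, conditional specification, compatibility, causal direction, Birnbaum–Saunders distribution.

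## 1. Introduction

The distribution of $Y$ given $X$ and that of $X$ given $Y$ describe the same dependence, but a model that is correct for one need not be correct for the other. This matters in several settings. Recursive models for several outcomes require an ordering (Rosenblatt, 1952). Models specified one conditional at a time must be compatible (Arnold, Castillo and Sarabia, 1999). Causal discovery methods rely on a model fitting in one direction only (Zhang and Hyvärinen, 2009).

Spady and Stouli (2025) model the Gaussian transform (GT) $\Phi^{-1}(F_{Y|X}(y|x))$ as a linear combination of the products $W(x)\otimes S(y)$ of two finite dictionaries. Their extension to multiple outcomes applies this model recursively, in a fixed order. It is natural to ask when the order can be reversed, possibly with new dictionaries. Two features make this question difficult. First, the dictionaries are arbitrary in form and length, so there is no fixed list of parameters to compare. Second, the conditional density contains a Jacobian that is itself a sum of products, so the model is not in general an exponential family.

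Existing classifications avoid these features. For conditionals that are normal, the answer goes back to Bhattacharyya (1943); see also Castillo and Galambos (1989) and Gelman and Meng (1991). The same family appears as the exception to identification of Gaussian location-scale causal models (Khemakhem et al., 2021; Immer et al., 2023; Bodik and Chavez-Demoulin, 2023). Arnold and Strauss (1991) treat conditionals in prescribed exponential families. Zhang and Hyvärinen (2009) treat transforms that are additive in $x$ and $y$, with general noise. For general monotone mechanisms, Xi et al. (2025) derive a differential equation that reversible models satisfy, but do not classify its solutions.

This paper solves the problem for all finite dictionaries. There are three contributions.

First, we show that the reversible GT models form two explicit families. Compared to the location-scale results, where the GT is affine in the outcome, we allow any number of unknown transformations of each variable. This adds exactly one family, which lies outside the exponential family theory.

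Second, we obtain conditions for identification of the direction that involve the forward model alone. They hold for every distribution of the regressor and every reverse dictionary.

Third, we treat the logistic and multiple-outcome versions of the model. In particular, we describe all distributions on $\mathbb R^M$ whose full conditionals are GT regression models.

Section 2 states the classification and Section 3 its consequences. Section 4 gives the extensions and Section 5 concludes. All proofs are in the Appendix.

## 2. Reversible Gaussian Transforms

### 2.1. Representations in two directions

**Assumption 1.** $(X,Y)$ has a continuous positive density $f$ on a product of open intervals, and $f$ is integrable in each variable for every value of the other.

Define the two GTs
$$g(x,y)=\Phi^{-1}(F_{Y|X}(y\mid x)),\qquad h(x,y)=\Phi^{-1}(F_{X|Y}(x\mid y)).$$
We call $(X,Y)$ *reversible* if
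$$g(x,y)=W(x)'\,\mathbf b\,S(y),\qquad h(x,y)=\widetilde W(y)'\,\widetilde{\mathbf b}\,\widetilde S(x) \tag{2.1}$$
for some matrices $\mathbf b,\widetilde{\mathbf b}$, finite vectors of continuous functions $W,\widetilde W$, and finite vectors of continuously differentiable functions $S,\widetilde S$. The first equation is the model of Spady and Stouli (2025), with its coefficients arranged as a matrix.

A *change of scale* is a $C^1$ bijection between intervals with positive derivative. Reversibility is unaffected by separate changes of scale of $X$ and $Y$.

### 2.2. Characterization

**Theorem 1.** *Under Assumption 1, $(X,Y)$ is reversible if and only if there are changes of scale $\xi=\xi(X)$ and $\eta=\eta(Y)$ onto $\mathbb R$ such that the density of $(\xi,\eta)$ is proportional to one of the following:*

*(i) $\exp\{-\Pi(\xi,\eta)/2\}$, where $\Pi$ is a polynomial of degree two in each variable;*

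*(ii) $m\exp(-m^2/2)$, where*
$$m=a\cosh(\xi+\eta)+b\cosh(\xi-\eta),\qquad a,b>0,\quad a\ne b. \tag{2.2}$$

Sufficiency is a direct calculation. In case (i), write $\Pi=p(\xi)\eta^2+2q(\xi)\eta+r(\xi)$. Assumption 1 gives $p>0$, and
$$g=\sqrt{p(\xi)}\,\eta+q(\xi)/\sqrt{p(\xi)}. \tag{2.3}$$
In case (ii), with subscripts denoting partial derivatives, $m_{\eta\eta}=m$ and $m^2-m_\eta^2$ does not depend on $\eta$. The conditional density of $\eta$ is therefore $\phi(m_\eta)m_{\eta\eta}$, and
$$g=m_\eta=(a+b)\cosh\xi\,\sinh\eta+(a-b)\sinh\xi\,\cosh\eta. \tag{2.4}$$
The formulas for $h$ are symmetric. The content of the theorem is that no other case occurs.

### 2.3. Discussion

Family (i) is Bhattacharyya's family. It includes independence and the Gaussian copulas.

In family (ii) each conditional is sinh-normal (Rieck and Nedelman, 1991). Equivalently, $(e^{2\xi},e^{2\eta})$ has Birnbaum–Saunders conditionals, whose shape and scale both vary with the conditioning variable. A model with Birnbaum–Saunders conditionals is studied by Arnold, Gallardo and Gómez (2021). We have not seen (2.2) with $a\neq b$ in the literature, but our claim concerns the completeness of the list. The bivariate sinh-normal law of Kundu (2015) has a Gaussian copula and belongs to (i).

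The two families are disjoint. The Jacobian $g_\eta$ factors into a function of $\xi$ times a function of $\eta$ in (2.3) but not in (2.4), and this property is invariant under changes of scale. The excluded case $a=b$ of (2.2) belongs to (i), in the scales $\sinh\xi$ and $\sinh\eta$.

**Remark 1.** The log density in (ii) contains the term $\log(1+\rho\tanh\xi\tanh\eta)$, with $\rho=(a-b)/(a+b)$. Its power series shows that it is not a finite sum of products. Hence these conditionals lie in no finite-dimensional exponential family.

The proof of necessity has three parts. A transcendence argument splits Bayes' rule into two equations, which in suitable scales read $g_\eta=h_\xi$ and $g^2-h^2=B(\eta)-A(\xi)$. These equations force each dictionary to consist of rational functions on an algebraic curve. The behavior of $g$ and $h$ at the poles of these functions then determines the Jacobian.

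## 3. Identification of the Direction

Theorem 1 gives conditions under which every reverse GT regression is misspecified.

**Corollary 1.** *Suppose that Assumption 1 holds and $g=W'\mathbf bS$, where $W$ and $S$ each have linearly independent components.*

*(i) If $\operatorname{rank}\mathbf b\ge3$, then $(X,Y)$ is not reversible.*

*(ii) If $W$ is bounded, then $(X,Y)$ is reversible only if $X$ and $Y$ are independent.*

*(iii) If (2.1) holds and all four dictionaries consist of polynomial splines with finitely many knots, then the copula of $(X,Y)$ is Gaussian.*

When $W$ and $S$ each have at least three components, part (i) covers all coefficient matrices outside a Lebesgue null set. That set does not depend on the distribution of $X$. The threshold is sharp, since (2.4) has rank two. Part (ii) covers every specification with B-splines in the regressor.

**Remark 2.** These statements concern exact representations. They give no lower bound on the error of a long reverse dictionary, and hence no uniform guarantee for a test of direction.

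## 4. Extensions

### 4.1. Logistic transforms

Replace $\Phi$ by the logistic distribution function $\Lambda$ in the definitions of $g$ and $h$. For this case we assume that the dictionaries are analytic off finitely many points, which covers splines.

**Theorem 2.** *Suppose that Assumption 1 holds and that the logistic transforms satisfy (2.1), with dictionaries that are analytic off finitely many points. Then $X$ and $Y$ are independent or have the copula of Frank (1979),*
$$C(u,v)=-\frac1\theta\log\Big\{1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}\Big\},\qquad\theta\neq0.$$

Conversely, this copula is symmetric and satisfies
$$\Lambda^{-1}(C_u)=\log\frac{1-e^{-\theta v}}{e^{-\theta v}-e^{-\theta}}-\theta u, \tag{4.1}$$
so it is reversible. The main step in the proof shows that interactions are impossible. The remaining additive problem falls within the setting of Zhang and Hyvärinen (2009), and we solve it directly.

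### 4.2. Multiple outcomes

Let $Y=(Y_1,\dots,Y_M)$ and $g_i=\Phi^{-1}(F_{Y_i|Y_{-i}})$. Consider the requirement
$$g_i(y)=W_i(y_{-i})'\,\mathbf b_i\,S_i(y_i),\qquad i=1,\dots,M, \tag{4.2}$$
with $W_i$ continuous and $S_i$ continuously differentiable. It holds if the recursive model of Spady and Stouli (2025) is correct in $M$ orderings with different last elements.

**Theorem 3.** *Let $Y$ have a continuous positive density on $\mathbb R^M$ that is integrable on every line and plane parallel to the axes. Then (4.2) holds if and only if, after separate changes of scale onto $\mathbb R$, the coordinates split into single variables $z_1,\dots,z_r$ and blocks $\xi^{(1)},\dots,\xi^{(s)}$, and the density is*
$$m_1\cdots m_s\exp\{-\Pi(m_1^2,\dots,m_s^2,z_1,\dots,z_r)/2\}. \tag{4.3}$$
*Here $\Pi$ is a polynomial of degree one in each $m_k^2$ and two in each $z_l$, and*
$$m_k=\sum_{\epsilon}a_{k,\epsilon}\exp(\epsilon'\xi^{(k)}),\qquad a_{k,\epsilon}\ge0.$$
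*The sum is over vectors $\epsilon$ with entries $\pm1$, and each coordinate occurs with both signs among the nonzero terms.*

Thus every compatible system of GT regressions has rank at most two in each equation, whatever the number of outcomes. The case $s=0$ is the multivariate normal conditionals family (Arnold, Castillo and Sarabia, 1999).

## 5. Conclusion

GT regression models allow arbitrary finite dictionaries, yet those that hold in both directions form two finite-dimensional families of copulas. Outside these families, a correctly specified GT regression determines which variable is the outcome. Two questions remain open: the rate at which reverse dictionaries can approximate an irreversible model, and the classification for transforms other than the Gaussian and the logistic.

## Appendix A. Proof of Theorem 1

### A.1. Definitions and notation

A function of two variables has *finite rank* if it is a finite sum of products of continuous functions of one variable. It is *additive* if it is a sum of two functions of one variable. Its *sections* are obtained by fixing one variable. Analytic means real analytic, possibly complex-valued, and $\langle\cdots\rangle$ denotes a linear span.

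We use the following published results.

* **(R1)** (Ax, 1971.) If $u_1,\dots,u_N$ are analytic on an interval and their derivatives are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.
* **(R2)** (Łojasiewicz, 1965.) The zero set of an analytic function on an open subset of Euclidean space is a countable union of connected analytic submanifolds.
* **(R3)** (Shafarevich, 2013, Section I.5.3.) A linear projection is a finite morphism on any projective variety disjoint from its center.
* **(R4)** (Kolchin, 1968.) Let $F\supset\mathbb C$ be a field of meromorphic functions on a rectangle that is closed under partial differentiation, and let $u_1,\dots,u_N\in F$ be analytic. If $e^{u_1},\dots,e^{u_N}$ are algebraically dependent over $F$, then $\exp(\sum n_iu_i)\in F$ for some integers $n_i$, not all zero.

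### A.2. Reduction to a differential system

**Lemma 1.** *If $u,a,b$ are real functions of finite rank on a rectangle, $a>0$ and $e^ua=b$, then $u$ is additive.*

*Proof.* We may take $y$ in a compact interval. Let $\mathcal V$ be a finite-dimensional real space of continuous functions of $y$ containing all sections $u(x,\cdot)$, $a(x,\cdot)$ and $b(x,\cdot)$. The set
$$Z=\Big\{(u,a,b)\in\mathcal V^3:\ a>0,\ \int(e^ua-b)^2dy=0\Big\}$$
is covered by (R2).

Let $t\mapsto(u_t,a_t,b_t)$ be an analytic arc in $Z$. For every $y$, the functions $u_t(y)$ and $e^{u_t(y)}=b_t(y)/a_t(y)$ of $t$ lie in the field generated by the $3\dim\mathcal V$ coordinates of the arc. By (R1), the derivatives $t\mapsto\dot u_t(y)$ span a finite-dimensional space over $\mathbb Q$ as $y$ varies. For each $t$, the continuous map $y\mapsto\dot u_t(y)$ therefore has countable range, so it is constant.

Hence, for fixed $y$ and $y'$, the difference $u(y)-u(y')$ is constant on each manifold in (R2), and takes countably many values on $Z$. The continuous function $x\mapsto u(x,y)-u(x,y')$ is then constant. ∎

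From now on $(X,Y)$ is reversible. Every statement below has a symmetric counterpart, with the two variables exchanged and $g,h$ exchanged.

**Lemma 2.** *There are changes of scale $\xi,\eta$ onto $\mathbb R$ in which $g$ and $h$ are analytic and*
$$g_\eta=h_\xi\equiv m>0,\qquad g^2+A(\xi)=h^2+B(\eta)\equiv c. \tag{A.1}$$
*The functions $e^{-A/2}$ and $e^{-B/2}$ are integrable, and the joint density is proportional to $me^{-c/2}$. The field $\mathbb K$ generated over $\mathbb C$ by the sections $g(\xi,\cdot)$ and $h(\xi,\cdot)$ is closed under $\partial_\eta$.*

*Proof.* *Step 1: the equations.* Bayes' rule gives $f=f_X\phi(g)g_y=f_Y\phi(h)h_x$. In particular, the marginal densities are continuous and positive. By Lemma 1, $g^2-h^2=B(y)-A(x)$ for some continuous $A$ and $B$. It follows that $f_Xe^{A/2}g_y=f_Ye^{B/2}h_x$. Setting $d\xi=f_Xe^{A/2}dx$ and $d\eta=f_Ye^{B/2}dy$ gives (A.1). The marginal densities become $e^{-A/2}$ and $e^{-B/2}$.

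*Step 2: analyticity.* Let $\mathcal W$ be the span of the sections $g(\cdot,\eta)$ and $h(\cdot,\eta)$, and let $\mathcal H$ be the span of the latter alone. These spaces are finite-dimensional, and $\partial_\xi\mathcal H\subset\mathcal W$ by (A.1).

For $w\in\mathcal H$, let $L_w$ send $v\in\mathcal H$ to the class of $wv$ modulo constants. If $w$ has exactly one zero, as $h(\cdot,\eta)$ does, then $L_w$ is injective. In fixed bases, the left inverse $L_w^-=(L_w'L_w)^{-1}L_w'$ is then rational and regular near $w$. By (A.1),
$$\{h(\cdot,\eta')+h(\cdot,\eta)\}\{h(\cdot,\eta')-h(\cdot,\eta)\}=g(\cdot,\eta')^2-g(\cdot,\eta)^2\quad\text{modulo constants.}$$
Divide by $\eta'-\eta$ and let $\eta'\to\eta$. The curve $\eta\mapsto(g,h)\in\mathcal W\times\mathcal H$ is differentiable, and it solves the autonomous rational system
$$g_\eta=\partial_\xi h,\qquad h_\eta=L_h^-(g\,\partial_\xi h).$$
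It is therefore analytic, and $\mathbb K$ is closed under $\partial_\eta$. By symmetry, $\mathcal W$ consists of analytic functions. Differentiating (A.1) now gives
$$hm=gg_\xi+A'/2,\qquad gm=hh_\eta+B'/2. \tag{A.2}$$

*Step 3: the ranges.* Let $\|\cdot\|$ be the supremum norm on a fixed compact interval of values of $\xi$. A product of nonzero analytic functions is nonzero. By compactness of the unit sphere, $\|v\|\|w\|\le C\|vw\|$ on $\mathcal W$. Also $\|w'\|\le C\|w\|$ on $\mathcal W$. With constants that may change from one inequality to the next,
$$\|g_\eta\|^2=\|h_\xi\|\|m\|\le C\|hm\|\le C(1+\|g\|^2).$$
By Gronwall's inequality, $g$ stays bounded on bounded sets of $\eta$. Since $g$ diverges at both ends of the range of $\eta$, that range is $\mathbb R$. The same holds for $\xi$. ∎

### A.3. The dictionaries lie on algebraic curves

We now take complex spans. Let $\mathbb L$ be the field generated by $\mathcal W$, and let $\mathcal O$ be the ring of analytic functions of $\xi$. We regard $g$, $h$ and their derivatives as elements of the $\mathbb K$-vector space $\mathcal O\otimes_{\mathbb C}\mathbb K$.

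Put $P=g+h$ and $Q=g-h$. Then (A.1) becomes
$$PQ=B-A,\qquad P_\xi-P_\eta=Q_\xi+Q_\eta\equiv R. \tag{A.3}$$
In particular $B\in\mathbb K$ and $B'=P_\eta Q+PQ_\eta$. By integrability, neither $A$ nor $B$ is bounded above on any half-line.

**Lemma 3.** *The fields $\mathbb K$ and $\mathbb L$ have transcendence degree one over $\mathbb C$.*

*Proof.* *Step 1: each of the pairs $(P,P_\eta)$, $(Q,Q_\eta)$ and $(P,Q)$ is linearly independent over $\mathbb K$.* The function $A$ has a critical point $\xi_0$. At the zero of $g(\xi_0,\cdot)$, (A.2) gives $h=0$. So $P$ and $Q$ vanish at that point.

If $P$ and $P_\eta$ were dependent, $P$ would have rank one. It would then vanish on a horizontal or vertical line, making $A$ or $B$ constant. The same argument applies to $Q$.

If $P$ and $Q$ were dependent, both would be $\mathbb K$-multiples of $h$. For generic $\eta$ they would vanish at the zero of $h(\cdot,\eta)$, giving $B'=0$.

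*Step 2: at most one further generator.* Let $\mathbb K_0$ be the algebraic closure of $\mathbb C(B)$ in $\mathbb K$, and let $\mathcal W^2$ be the span of products of elements of $\mathcal W$. Multiplication
$$\mathbb P(\mathcal W)\times\mathbb P(\mathcal W)\to\mathbb P(\mathcal W^2)$$
is a linear projection of the Segre variety. It is defined everywhere because $\mathcal O$ has no zero divisors, so it is finite by (R3). It sends $([P],[Q])$ to $[B-A]$, a point defined over $\mathbb C(B)$. Hence $[P]$ and $[Q]$ are defined over $\mathbb K_0$, and
$$P=\nu P_0,\qquad Q=\nu^{-1}Q_0,\qquad P_0,Q_0\in\mathcal W\otimes\mathbb K_0,\qquad\mathbb K=\mathbb K_0(\nu).$$
Suppose, for a contradiction, that $\nu$ is transcendental over $\mathbb K_0$.

*Step 3: three identities.* The derivations $D=\nu\,d/d\nu$ and $\partial_\eta$ are independent, since $DB=0\ne B'$. They therefore form a basis of the $\mathbb C$-derivations of $\mathbb K$.

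For $t\in\mathbb C\setminus\{0\}$, let $\sigma_t$ be the $\mathbb K_0$-automorphism $\nu\mapsto t\nu$. Apply it to $\partial_\eta(P+Q)=P_\xi-Q_\xi$, and write $\sigma_t\partial_\eta\sigma_t^{-1}$ in this basis. With $\tau=t^2$, we obtain
$$\tau P_\xi-Q_\xi\in\langle\tau P-Q,\ \tau P_\eta+Q_\eta\rangle_{\mathbb K}.$$
The left side equals $(\tau-1)R+\tau P_\eta+Q_\eta$. So $(\tau P-Q)\wedge(\tau P_\eta+Q_\eta)\wedge R=0$ for all $\tau\ne0,1$. Comparing powers of $\tau$ gives
$$P\wedge P_\eta\wedge R=0,\qquad Q\wedge Q_\eta\wedge R=0,\qquad P\wedge Q_\eta\wedge R=Q\wedge P_\eta\wedge R. \tag{A.4}$$

*Step 4: the case $R=0$.* Here $P$ is a function of $\xi+\eta$ and $Q$ is a function of $\xi-\eta$. The equation $(PQ)_{\xi\eta}=0$ gives $P''/P=Q''/Q=\lambda^2$ for a constant $\lambda$. So $\mathbb K$ is contained in $\mathbb C(e^{\lambda\eta})$ or $\mathbb C(\eta)$, a contradiction.

We may thus assume $R\ne0$. By Step 1 and (A.4), $R\in\mathcal W\otimes\mathbb K$. By (A.3), $\mathcal W$ is then closed under differentiation, so it consists of exponential polynomials.

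*Step 5: the case where $P,Q,R$ are independent.* Now (A.4) gives $P_\eta=aP+pR$ and $Q_\eta=-aQ+qR$, with $a,p,q\in\mathbb K$. Hence $B'=R(pQ+qP)$.

Fix a generic $\eta$. Then $R$ is an exponential polynomial in $\xi$ without complex zeros, so it is a multiple of some $e^{\lambda\xi}$. By (A.3), $P_\xi-aP$ and $Q_\xi-aQ$ are multiples of $R$. The second-order operator $(\partial_\xi-\lambda)(\partial_\xi-a)$ thus annihilates three independent functions, which is impossible.

*Step 6: the case $R=\alpha P+\beta Q$.* Modulo $\langle P,Q\rangle_{\mathbb K}$, (A.4) reads
$$\beta P_\eta=\alpha Q_\eta=\alpha P_\eta+\beta Q_\eta=0.$$
So $P_\eta,Q_\eta\in\langle P,Q\rangle_{\mathbb K}$. This plane therefore does not vary with $\eta$, and $\dim\mathcal W=2$.

Since $\mathcal W$ is closed under differentiation and $\mathcal W^2$ contains $1$ and $A$, the space $\mathcal W$ is one of
$$\langle1,e^{\lambda\xi}\rangle,\qquad\langle e^{\lambda\xi},e^{-\lambda\xi}\rangle,\qquad\langle1,\xi\rangle.$$

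In the first case, $A$ is bounded on a half-line, which is excluded.

In the second, write $g=g_+e^{\lambda\xi}+g_-e^{-\lambda\xi}$, and similarly for $h$. By (A.1), $g_\pm'=\pm\lambda h_\pm$, and $g_\pm^2-h_\pm^2$ is constant. For each sign, either $h_\pm=0$ or $h_\pm'=\pm\lambda g_\pm$. Hence $\mathbb K\subset\mathbb C(e^{\lambda\eta})$.

In the third, write $g=g_1\xi+g_0$ and $h=h_1\xi+h_0$. By (A.1), $g_0'=h_1>0$, while $g_1$, $g_1^2-h_1^2$ and $g_1g_0-h_1h_0$ are constant. Hence $\mathbb K\subset\mathbb C(\eta)$.

Each case gives a contradiction. ∎

### A.4. The form of the Jacobian

**Lemma 4.** *One of the following holds, together with its symmetric counterpart.*

*(a) $m$ is a polynomial, and its leading coefficient in $\eta$ is an affine function of $\xi$.*

*(b) $m=\sum m_{pq}e^{p\xi+q\eta}$ is a finite sum with nonzero real exponents, and $q$ takes both signs. Let $\lambda$ be the largest (smallest) $q$. As $\eta\to+\infty$ ($-\infty$), the elements of $\mathbb K$ have convergent Puiseux expansions in $e^{-\lambda\eta}$, and in $\mathcal W$,*
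$$P=e^{\lambda\eta}\{a_+e^{\lambda\xi}+o(1)\},\qquad Q=e^{\lambda\eta}\{a_-e^{-\lambda\xi}+o(1)\},\qquad(a_+,a_-)\neq(0,0). \tag{A.5}$$

*Proof.* By Lemma 3, $\mathbb K$ and $\mathbb L$ are function fields of compact Riemann surfaces. A point of the surface of $\mathbb K$, or *place*, gives an embedding $\mathbb K\subset\mathbb C((s))$. Write $v$ for the order in $s$, and define $n$ by $v(\partial_\eta s)=n+1$. The order is additive on products in $\mathcal O((s))$.

*Step 1: where poles can occur.* Suppose $v(g)=-k<0$. Then $v(m)=n-k$. Since $m=h_\xi$, we have $v(h)\le v(m)$. By (A.2), $v(h)+v(m)\ge-2k$. Hence
$$-k-n\le v(h)\le n-k,$$
and in particular $n\ge0$.

At a place with $n<0$ we therefore have $v(g)\ge0$, and then $2v(m)\ge v(h)+v(m)\ge0$ by (A.2). Let $\mathcal M$ be the span of the sections $m(\cdot,\eta)$. By symmetry, *the elements of $\mathcal M$ have no pole at a place of $\mathbb L$ with $n<0$.*

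*Step 2: the leading term.* At a pole of $g$, write
$$\partial_\eta s=-\frac\lambda ks^{n+1}(1+O(s)),\qquad\lambda\ne0,$$
$$g=s^{-k}\sum_{i\ge0}\gamma_is^i,\qquad h=s^{-k-n}\sum_{i\ge0}\chi_is^i,\qquad m=s^{n-k}\sum_{i\ge0}\mu_is^i.$$
The coefficients lie in $\mathcal W$, and $\gamma_0\ne0$. Since $m=g_\eta$,
$$\mu_i-\lambda(1-i/k)\gamma_i\in\langle\gamma_0,\dots,\gamma_{i-1}\rangle.$$
So $\gamma_i\in\mathcal M$ for $i<k$. With $\mu_i=0$ for $i<0$, the equations $h_\xi=m$ and (A.2) give
$$\chi_i'=\mu_{i-2n}\quad(i\geq0),\qquad\sum_{j\le i}\gamma_j\gamma_{i-j}'=\sum_{j\le i}\chi_j\mu_{i-j}\quad(0\le i<2k). \tag{A.6}$$
In particular $\gamma_0'=\lambda\chi_0$. There are two possibilities.

* If $n>0$, then $\chi_0$ is constant and $\gamma_0$ is affine. Also $\chi_{2n}$ is a nonconstant polynomial, so $z\equiv\xi$ belongs to $\mathbb L$.
* If $n=0$, then $\chi_0'=\lambda\gamma_0$. So $\gamma_0\pm\chi_0=a_\pm e^{\pm\lambda\xi}$, with $a_\pm$ not both zero, and $z\equiv e^{\lambda\xi}$ belongs to $\mathbb L$.

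In both cases $\gamma_0$ and $\chi_0$ are entire, and the complex zeros of $\gamma_0$ are simple.

*Step 3: the other polar terms.* The field $\mathbb L$ is finite over $\mathbb C(z)$. Take $\xi_0\in\mathbb C$ and any place of $\mathbb L$ above $z(\xi_0)$. The elements of $\mathbb L$ have Puiseux expansions in $\xi-\xi_0$ there, and $\partial_\xi$ lowers orders. By Step 1, $\gamma_i$ has no negative exponent for $i<k$.

We show by induction on $i<k$ that $\gamma_i$ and $\chi_i$ are ordinary power series. Suppose this holds below $i$. By (A.6),
$$\gamma_0\gamma_i'+(i/k)\gamma_0'\gamma_i-\lambda\gamma_0\chi_i \tag{A.7}$$
is a power series. Suppose $\gamma_i$ has a smallest noninteger exponent $r>0$. By the first equation in (A.6), the noninteger exponents of $\chi_i$ are at least $r+1$.

If $\gamma_0(\xi_0)\ne0$, then (A.7) has a nonzero term of exponent $r-1$. If $\gamma_0(\xi_0)=0$, it has a term of exponent $r$ whose coefficient is a nonzero multiple of $(r+i/k)\gamma_0'(\xi_0)\ne0$. Both are contradictions. So $\gamma_i$ is a power series, and so is $\chi_i$ by (A.6).

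Thus $\gamma_i$ is an algebraic function of $z$ without poles or branch points over $\mathbb C$ if $n>0$, and over $\mathbb C\setminus\{0\}$ if $n=0$. It is a polynomial in $\xi$ in the first case. In the second it is a Laurent polynomial in $e^{\lambda\xi/N}$ for some integer $N$.

*Step 4: assembling the poles.* The $\gamma_i$ with $i<k$, taken over all poles of $g$, span $\mathcal M$. Indeed, if a linear functional $\ell$ on $\mathcal W$ annihilates them, then $\ell(g)\in\mathbb K$ has no pole. It is then constant, so $\ell(m)=0$.

By Lemma 3, $\mathbb L$ cannot contain both $\xi$ and a nonconstant exponential, nor two exponentials with incommensurable rates. So either all poles of $g$ have $n>0$, or all have $n=0$.

In the second case $\eta\notin\mathbb K$, because $1/\partial_\eta s$ has a nonzero residue and so is not the $s$-derivative of a Laurent series. By the counterpart of Step 2, the poles of $h$ at places of $\mathbb L$ then have $n=0$ too. By symmetry, the two variables are of the same type.

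If $n>0$, then $m$ is a polynomial. Step 2, applied at a place above $\eta=\infty$, gives (a).

If $n=0$, then $m$ is a finite exponential sum. No $q$ is zero, since integrating $g_\eta=m$ would otherwise put $\eta$ in $\mathbb K$. The $q$'s are commensurable and form a set closed under conjugation, so they are all real or all imaginary. Since $g\to\pm\infty$ as $\eta\to\pm\infty$, they are real and take both signs.

Finally, $\mathbb K$ is finite over $\mathbb C(e^{\lambda\eta})$, which gives the Puiseux expansions in $s=e^{-\lambda\eta/k}$ for some $k$. Step 2 then gives (A.5). ∎

### A.5. Completion of the proof

*Step 1: if $m$ has rank one, then (i) holds.* Write $m=\tilde\xi'(\xi)\tilde\eta'(\eta)$ with positive factors. Then $g$ is affine in $\tilde\eta$ and $h$ is affine in $\tilde\xi$. Hence both new scales are onto $\mathbb R$, and both conditionals are normal in them. The log density of $(\tilde\xi,\tilde\eta)$ is quadratic in each variable separately, so it is a polynomial as in (i).

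*Step 2: in case (a) of Lemma 4, $m$ is constant.* The leading coefficient of $m$ in $\eta$ is affine and nonnegative on $\mathbb R$, so it is a positive constant. We can write $g$ as a polynomial plus $\alpha(\xi)$, and $h$ as a polynomial plus $\beta(\eta)$.

By the second equation in (A.2), $\alpha m$ is a polynomial in $\xi$ for each $\eta$. The sections of $m$ span a space containing $1$, so $\alpha$ is a polynomial. By symmetry so is $\beta$. Thus $g,h,A,B$ are polynomials. By integrability, $A$ and $B$ have positive even degrees and positive leading coefficients.

Let $d=\max(\deg g,\deg h)$, and suppose $d\ge2$. The homogeneous parts $\bar g,\bar h$ of degree $d$ satisfy
$$\bar g_\eta=\bar h_\xi\equiv\bar m,\qquad\bar g^2+a\xi^{2d}=\bar h^2+b\eta^{2d}\equiv\bar c,\qquad a,b\ge0.$$

If $a=b=0$, then $\bar g=\pm\bar h$ is a nonzero multiple of $(\xi\pm\eta)^d$. The leading form of $PQ=B-A$ is then divisible by $(\xi\pm\eta)^2$. This is impossible for a nonzero form $b'\eta^N-a'\xi^N$.

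So assume $b>0$, the other case being symmetric. Then $\bar g(0,1)\ne0$, and hence $\bar m(0,1)\ne0$. If $a=0$, both $\bar g\pm\bar h$ would be multiples of $\eta^d$, giving $\bar m=\bar h_\xi=0$. So $a>0$, and likewise $\bar m(1,0)\ne0$.

Set $\xi=1$ and $\eta=z$. The polynomial $\bar m$ has degree $d-1\geq1$ and has a root $\omega\ne0$. We have $\bar c_\xi=2\bar h\bar m$ and $\bar c_\eta=2\bar g\bar m$. Euler's identity then shows that $\bar c$ has a zero of some order $l\ge2$ at $\omega$, and that
$$2d\,\bar c(z)/\bar c'(z)=z+r(z),\qquad r=\bar h/\bar g.$$
Hence $r(\omega)=-\omega$ and $r'(\omega)=2d/l-1$. On the other hand,
$$r^2=\frac{\bar c-bz^{2d}}{\bar c-a}=\frac baz^{2d}+O((z-\omega)^2),$$
so $r'(\omega)=d\,r(\omega)/\omega=-d$. This gives $2d/l=1-d<0$, a contradiction. Hence $d=1$, and Step 1 applies.

*Step 3: in case (b), the four extreme exponents have the same absolute value.* Integration gives
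$$g=\sum\frac{m_{pq}}qe^{p\xi+q\eta}+\alpha(\xi),\qquad h=\sum\frac{m_{pq}}pe^{p\xi+q\eta}+\beta(\eta). \tag{A.8}$$
Let $\lambda=\max q$. Since $B$ is unbounded as $\eta\to+\infty$, its expansion there starts with a multiple of $e^{\rho\eta}$, for some $\rho>0$.

As $PQ=B-A$, the first nonzero coefficients in the expansions of $P$ and $Q$ have constant product. By (A.5), they are multiples of $e^{\lambda\xi}$ and $e^{-\lambda\xi}$ respectively. So both exponentials belong to $\mathcal W$.

The counterpart of (A.5) bounds the growth of every element of $\mathcal W$ as $\xi\to\pm\infty$. It follows that $\lambda\le\max p$ and $\lambda\le-\min p$. The same argument at the other three ends gives
$$\max q=-\min q=\max p=-\min p.$$
Rescaling $\xi$ and $\eta$ by a common factor, we take this value to be one. By (A.5) and (A.8), a nonzero $m_{pq}$ has $|p|=1$ if and only if $|q|=1$.

*Step 4: both $a_+$ and $a_-$ are nonzero.* Suppose $a_-=0$ at $\eta=+\infty$. Then
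$$Q=e^{(\rho-1)\eta}\{a'e^{-\xi}+o(1)\},\qquad a'\ne0,\quad0<\rho<2.$$
By the counterpart of (A.5), $\ell(w)=\lim_{\xi\to-\infty}e^\xi w(\xi)$ is a linear functional on $\mathcal W$, and $\ell(Q)$ is a multiple of $e^\eta$. But the display gives $\ell(Q)\sim a'e^{(\rho-1)\eta}$, a contradiction.

The coefficient $a_+$ and the end $\eta=-\infty$ are treated in the same way. So all four coefficients $m_{\pm1,\pm1}$ are nonzero.

*Step 5: there are no other terms.* Suppose the expansion of $(g,h)$ at $\eta=+\infty$ has a nonzero term $(\gamma,\chi)e^{r\eta}$ with $0<r<1$, and take the largest such $r$. By (A.8) and Step 3, $\gamma$ and $\chi$ are combinations of functions $e^{p\xi}$ with $|p|<1$.

The coefficient of $e^{(1+r)\eta}$ in $PQ$ is
$$a_+e^\xi(\gamma-\chi)+a_-e^{-\xi}(\gamma+\chi),$$
and it must be constant. Its first part has only positive exponents and its second only negative ones. So $\gamma=\chi=0$, a contradiction. The same argument at $-\infty$ excludes $-1<q<0$.

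Thus $m$ has exactly four terms. Their coefficients are positive because $m>0$. After translating $\xi$ and $\eta$,
$$m=a\cosh(\xi+\eta)+b\cosh(\xi-\eta),\qquad a,b>0.$$
If $a=b$, Step 1 applies.

*Step 6: if $a\ne b$, then (ii) holds.* Now (A.8) reads $g=m_\eta+\alpha(\xi)$ and $h=m_\xi+\beta(\eta)$. Since $c_\eta=2gm$ and $c_\xi=2hm$, we have $(gm)_\xi=(hm)_\eta$, which reduces to
$$(\alpha m)_\xi=(\beta m)_\eta.$$
For each $\eta$ the right side lies in $\langle e^\xi,e^{-\xi}\rangle$, and the sections of $m$ span this plane. So both $\alpha e^{\xi}$ and $\alpha e^{-\xi}$ lie in $\langle1,e^\xi,e^{-\xi}\rangle$, which forces $\alpha$ to be constant. Similarly $\beta$ is constant.

Then $\alpha m_\xi=\beta m_\eta$, so $\alpha=\beta=0$. Therefore $c-m^2$ is constant, and Lemma 2 gives (ii). Sufficiency was shown in Section 2.2. *Q.E.D.*

## Appendix B. Proofs of Corollary 1 and Theorems 2–3

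### B.1. Proof of Corollary 1

*Part (i).* The rank of $\mathbf b$ is the dimension of the span of the sections of $g$. This is at most two in (2.3) and (2.4).

*Part (ii).* The sections $g(\cdot,y)$ are bounded, which excludes (2.4). In (2.3) it forces the polynomials $p$ and $q$ to be constant, so $g$ does not depend on $x$.

*Part (iii).* Two continuous splines whose product is a nonzero constant are themselves constant. In (2.4), both $e^{\pm\xi}$ would be splines in $x$, which is therefore impossible.

In (2.3), $\sqrt{p(\xi)}$ is a spline in $x$. So is $\xi$, by the formula for $h$. If the positive quadratic $p$ is not constant, then $p=p_0+p_1^2(\xi-\xi_0)^2$ with $p_0,p_1>0$. The splines $\sqrt p\pm p_1(\xi-\xi_0)$ then have product $p_0$, a contradiction. So $p$ is constant, as is its counterpart for $h$. Hence $\Pi$ has total degree two. *Q.E.D.*

### B.2. Proof of Theorem 2

By Bayes' rule, the marginal densities are continuous, positive and piecewise analytic. We may therefore use the scales $u=F_X(x)$ and $v=F_Y(y)$, in which
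$$g_v(e^h+2+e^{-h})=h_u(e^g+2+e^{-g}). \tag{B.1}$$
The breakpoints divide the unit square into finitely many open cells, on each of which $g$ and $h$ are analytic.

*Step 1: $g$ and $h$ are additive.* Suppose $g$ is not additive on some cell. Let $F$ be the field of quotients of analytic finite-rank functions on that cell. Lemma 1, applied on a subrectangle, shows that $e^{ng}\notin F$ for every integer $n\ne0$. By (R4), $e^g$ is transcendental over $F$.

By (B.1), $e^h$ is algebraic over $F(e^g)$. By (R4) again, $\psi=e^{h-jg/k}$ is algebraic over $F$ for some integers $j$ and $k\ge1$. With $T=e^{g/k}$, (B.1) becomes
$$g_v(\psi T^j+2+\psi^{-1}T^{-j})=h_u(T^k+2+T^{-k}).$$
Since $T$ is transcendental over $F(\psi)$, we get $j=\pm k$, $g_v=h_u$ and $\psi=1$. So $h=\pm g$, and $g=G(v\pm u)$ on the cell, with $G$ analytic and not affine.

On the top edge $v=v_1$ of the cell, $g$ has the finite limit $G(v_1\pm u)$. Hence $v_1<1$. Moreover $g_v(u,v_1)=G'(v_1\pm u)$ is not constant in $u$. By continuity of $g_v$, the function $g$ is not additive on the next cell above. Repeating the argument contradicts the finiteness of the number of cells.

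So $g$ is additive on every cell, and by continuity of $g_v$ it is additive on the square. The same holds for $h$.

*Step 2: the additive case.* Write $e^g=p(u)q(v)$ and $e^h=r(u)s(v)$. Then (B.1) gives
$$1+pq=\mu(u)\sqrt{q'/s}\,(1+rs),\qquad\mu=\sqrt{p/r'}.$$
Since $q$ is not constant, $1$ and $p$ belong to $\langle\mu,\mu r\rangle$. So $1/\mu=\alpha+\beta r$ and $p/\mu=\gamma+\delta r$ for some constants. Hence
$$r'=(\alpha+\beta r)(\gamma+\delta r),\qquad p=\frac{\gamma+\delta r}{\alpha+\beta r},\qquad(\log p)'=\alpha\delta-\beta\gamma\equiv-\theta.$$
Thus $g=b(v)-\theta u$. The marginal condition $\int_0^1\Lambda(b(v)-\theta u)\,du=v$ determines $b$ uniquely. The solution is (4.1) if $\theta\ne0$, and gives independence if $\theta=0$. *Q.E.D.*

### B.3. Proof of Theorem 3

*Sufficiency.* Under (4.3), each $z_l$ is conditionally normal. In a coordinate of block $k$, the density is proportional to $m_k\exp(-\kappa m_k^2/2)$, where $\kappa$ depends only on variables outside the block. Integrability gives $\kappa>0$. As in (2.4), $g_i=\sqrt\kappa\,\partial_im_k$, which has the form (4.2).

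*Necessity.* Theorem 1 applies on every plane parallel to two axes. Write $i\sim j$ if case (ii) occurs on some $(i,j)$-plane. Case (ii) occurs exactly when $\partial_ig_i$ does not have rank one on the plane, so the union of such planes is open. The *blocks* are the components of this graph with at least two elements.

*Step 1: finitely many possible scales.* Let $\mathcal V$ be the complex span of the components of $S_i$. We claim that the affine variety
$$\{(w,\tilde w)\in\mathcal V^2:\ w\tilde w=1,\ w(0)=1\}$$
is finite. The argument is a version of the rigidity of units in Rosenlicht (1957).

If the variety were infinite, it would contain a curve. A point at infinity of that curve would give a solution with coefficients in $\mathbb C((s))$ that has a pole. By continuity of the elements of $\mathcal V$, the orders of $w(y)$ and $\tilde w(y)$ are upper semicontinuous in $y$. They sum to zero, so they are constant. They vanish at $y=0$, so there is no pole, a contradiction.

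*Step 2: each full conditional is normal or sinh-normal.* Suppose $i\sim j$. For $y_{-i}$ in a nonempty open set, (2.4) puts $g_i(\cdot,y_{-i})$ in a plane $\langle e^{\xi_i},e^{-\xi_i}\rangle\subset\mathcal V$, where $\xi_i$ is a change of scale onto $\mathbb R$. By Step 1 there are finitely many such planes, so one of them serves on an open box.

By (2.3) and (2.4), the map $y_{-i}\mapsto g_i(\cdot,y_{-i})\in\mathcal V$ is analytic along each coordinate line, after a change of scale on that line. Continuing one coordinate at a time shows that the same plane serves everywhere:
$$g_i=p_i(y_{-i})e^{\xi_i}-q_i(y_{-i})e^{-\xi_i},\qquad p_i,q_i>0. \tag{B.2}$$

If $i$ is isolated, then $\partial_ig_i$ is a function of $y_i$ times a function of $y_{-i}$. So $g_i$ is affine in a scale $z_i$ onto $\mathbb R$. We use the scales $\xi_i$ and $z_i$ from now on.

*Step 3: a common Jacobian.* Put $u_i=\log\partial_ig_i$. By (A.1), $u_i-u_j$ is additive on every $(i,j)$-plane. Define
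$$u(y)=\sum_i\{u_i(y_1,\dots,y_i,0,\dots,0)-u_i(y_1,\dots,y_{i-1},0,\dots,0)\}.$$
When we take a difference in $y_j$, each $u_i$ with $i>j$ may be replaced by $u_j$, and the sum telescopes. So $u-u_j$ does not depend on $y_j$.

It follows that $u$ does not depend on the $z_l$, and that its mixed differences across distinct blocks vanish. Hence $e^u$ is a constant times $m_1\cdots m_s$, where $m_k>0$ depends only on block $k$.

By (B.2), in each of its variables $m_k$ is a combination of $e^{\xi_i}$ and $e^{-\xi_i}$ with positive coefficients. So $m_k$ has the stated form. Letting $\xi^{(k)}=t\epsilon$ with $t\to\infty$ shows that $a_{k,\epsilon}\ge0$.

*Step 4: the exponent.* Write the density as $m_1\cdots m_se^{-c/2}$. For each $i$, the difference $c-g_i^2$ does not depend on coordinate $i$. So $c$ is quadratic in each $z_l$, and lies in $\langle1,e^{2\xi_i},e^{-2\xi_i}\rangle$ as a function of each $\xi_i$. In particular it is jointly analytic.

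For $i$ in block $k$, (B.2) gives
$$\partial_ig_i=\sqrt{\kappa_i}\,m_k,\qquad c=\kappa_im_k^2+d_i,$$
where $\kappa_i$ and $d_i$ do not depend on $\xi_i$. The function $\kappa_i$ is analytic, being the ratio of the coefficients of $e^{2\xi_i}$ in $c$ and in $m_k^2$.

On an $(i,j)$-plane of type (ii), the scales in Theorem 1 are translates of $\xi_i$ and $\xi_j$, by (2.4) and (B.2). So $\partial_ig_i=\partial_jg_j$ there. Thus $i\sim j$ implies $\kappa_i=\kappa_j$ on an open set, and hence everywhere.

The functions $\kappa_i$ and $d_i$ are therefore common to the whole block, and depend on none of its variables. So $c$ is affine in each $m_k^2$ and quadratic in each $z_l$, which gives (4.3). *Q.E.D.*
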